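\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{importedtheorem}[theorem]{Imported Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}

\title{A non-asymptotic lower bound on the cost of estimating\\ the spectral density of a nonnormal matrix}
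\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalue distribution of a large normal matrix of norm at most one can be estimated to earth mover's error $\eps$ from $O(1/\eps)$ matrix-vector products.
We show that if the eigenvector condition number may be as large as $\kappa\ge 1.01$, then every adaptive randomized algorithm needs $\Omega(\kappa/(\eps^2\log^{17}n))$ products.
This holds for all large dimensions $n\ge(\kappa/\eps)^{20}$ with $\eps\le(\log n)^{-10}$.
In the same range, $O(\kappa\eps^{-3}\log^{3/2}(\kappa/\eps))$ products suffice, so the dependence on $\kappa$ is optimal up to logarithms.
The lower bound rests on a direct-sum theorem, which we derive from Meyer's comparison of Wishart and GOE matrices.
\end{abstract}

\section{Introduction}

This paper shows that spectral density estimation becomes at least quadratically harder, up to logarithms, once a matrix is allowed to be slightly nonnormal.
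For large Hermitian matrices, $O(1/\eps)$ matrix-vector products (matvecs) determine the eigenvalue distribution to error $\eps$ \cite{CTU,BKM}.
Musco, Musco, Shah, Urschel, and West \cite{MMSUW} proved the same for normal matrices, although a planar spectrum has room for $1/\eps^2$ separated clusters.
They also proved a matching $\Omega(1/\eps)$ lower bound.
That bound, like the bound of Derezi\'nski, Epperly, and Meyer \cite{DEM} for linear systems, uses Meyer's non-asymptotic estimate of the distance between Wishart and GOE matrices \cite{Meyer}.
In both papers the estimate shows that $q$ matvecs reveal only $O(q)$ moments of a symmetric matrix.
We are not aware of a stronger lower bound for the spectral density of large nonnormal matrices.

Two definitions fix the problem.

\begin{definition}[Eigenvector condition number]
For a diagonalizable $A\in\C^{n\times n}$, let $\kappa_V(A)$ be the infimum of $\|V\|\,\|V^{-1}\|$ over all $V$ for which $V^{-1}AV$ is diagonal.
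Normal matrices have $\kappa_V(A)=1$.
\end{definition}

\begin{definition}[Spectral density estimation]
Let $\mu_A$ be the uniform distribution on the $n$ eigenvalues of $A$, and let $W_1$ be the earth mover's distance.
A \emph{matvec} returns $Ax$ or $A^*x$ exactly, for a vector $x$ that may depend on earlier answers and on random coins.
An algorithm \emph{solves $\mathrm{SDE}(n,\kappa,\eps)$} if, for every $A\in\C^{n\times n}$ with $\|A\|\le1$ and $\kappa_V(A)\le\kappa$, it outputs a probability measure $\widehat\mu$ such that $W_1(\widehat\mu,\mu_A)\le\eps$ with probability at least $2/3$.
\end{definition}

Our main result is a lower bound.

\begin{theorem}\label{thm:main}
Let $n$ be larger than a universal constant, and suppose that
\[
\kappa\ge1.01,\qquad n\ge(\kappa/\eps)^{20},\qquad \eps\le(\log n)^{-10}.
\]
Then any algorithm that solves $\mathrm{SDE}(n,\kappa,\eps)$ with at most $q$ matvecs has
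\[
q\gtrsim\frac{\kappa}{\eps^2\log^{17}n}.
\]
\end{theorem}

When $n$ is polynomial in $\kappa/\eps$, the logarithms are logarithms of $\kappa/\eps$.
So the $O(1/\eps)$ bound of \cite{MMSUW} already fails at $\kappa=1.01$.
The cost also grows linearly in $\kappa$, whereas $\kappa_V$ enters the standard GMRES bounds only through its logarithm \cite{CEMMU}.
An upper bound shows that the linear growth is correct.

\begin{theorem}\label{thm:upper}
If $\kappa\ge1$, $\eps\le1/2$, and $n\ge(\kappa/\eps)^5$, then $\mathrm{SDE}(n,\kappa,\eps)$ can be solved with
$O(\kappa\eps^{-3}\log^{3/2}(\kappa/\eps))$ matvecs.
\end{theorem}

The two bounds differ by $1/\eps$ and logarithms, and we do not close this gap.
Theorem~\ref{thm:main} also says nothing about the limit $n\to\infty$ with $\eps$ fixed.

Our lower bound follows the plan of Chewi et al.\ \cite{CDLLN}, also used in \cite{DEM,MMSUW}: simulate the algorithm inside a Krylov space, then replace Wishart matrices by GOE matrices.
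In those papers this plan bounds the length of a single Krylov sequence.
The new step is to couple about $1/\eps^2$ hard instances by Gaussian noise, so that each needs its own sequence of length about $\kappa$.
Nonnormality lets us add this noise almost without moving the eigenvalues.
The algorithm in Theorem~\ref{thm:upper} combines Girko's Hermitization \cite{Girko} with stochastic log-determinant estimation \cite{HMS}.
Related methods appear in physics \cite{HF}, and our contribution there is only the error analysis.

\section{Preliminaries}

The symbols $C$ and $c$ denote positive universal constants that may change from line to line, and $\lesssim$ and $\gtrsim$ hide such constants.
We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.
Logarithms are natural.

\subsection{Information Theory}

Two Gaussians can be far apart in total variation and still look alike to a procedure that cannot reach the directions in which they differ.

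\begin{lemma}[Adaptive measurements of a Gaussian]\label{lem:adaptive}
Let $Z_+,Z_-$ be nondegenerate Gaussian vectors in $\R^d$, and let $\delta\le1/2$.
A randomized procedure accesses its input by adaptively evaluating linear functionals.
Suppose that on every run, every $f$ in the span of the evaluated functionals satisfies
\[
|\E f(Z_+)-\E f(Z_-)|\le\delta\sqrt{\Var f(Z_+)},\qquad
|\Var f(Z_+)-\Var f(Z_-)|\le\delta\Var f(Z_+).
\]
Then the outputs on $Z_+$ and $Z_-$ are at total variation distance $\lesssim\delta d$.
\end{lemma}

\begin{proof}
Fix the coins and change coordinates so that $Z_+$ is standard.
By Gram--Schmidt, we may assume that the functionals are orthonormal, so there are at most $d$ of them.
The vector $a$ of the first $i-1$ answers determines the first $i$ functionals.
Hence the conditional law of the $i$th answer is the same as if these functionals had been fixed in advance.
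Under $Z_+$ this law is $\mathcal N(0,1)$.
Under $Z_-$, the $i$ fixed functionals have a mean vector of norm at most $\delta$ and a covariance matrix within $\delta$ of $I$.
So the conditional law is Gaussian with mean $O(\delta(1+|a|))$ and variance in $[1-\delta,1+\delta]$.
The conditional KL divergence is $\lesssim\delta^2(1+|a|^2)$, which has expectation $\lesssim\delta^2d$ under $Z_+$.
The chain rule and Pinsker's inequality finish the proof.
\end{proof}

\subsection{Random Matrices}

A matrix $G\sim\mathrm{GOE}(n)$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it.
A matrix $W\sim\mathrm{Wishart}(n,k)$ is the Gram matrix of $n$ independent standard Gaussian vectors in $\R^k$.
The next estimate makes the limit theorems of \cite{BDER,JL,RR} quantitative.

\begin{importedtheorem}[Wishart and GOE, \cite{Meyer}]\label{imp:meyer}
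If $k\ge Cn^3$, then $\TV(W,\,kI+\sqrt k\,G)\lesssim\sqrt{n^3/k}$.
\end{importedtheorem}

\begin{importedtheorem}[Norm of a Gaussian matrix, {\cite[Sec.~4.2]{Tropp}}]\label{imp:norm}
Let $(c_{ab})$ be a complex $n\times n$ matrix whose rows and columns have norm at most $v$, and let the $g_{ab}$ be iid $\mathcal N(0,1)$.
Then $\E\|(c_{ab}g_{ab})\|\lesssim v\sqrt{\log(2n)}$.
\end{importedtheorem}

Splitting the matrix into two triangles gives the same bound when $g_{ab}=g_{ba}$.

\begin{importedtheorem}[Close eigenvalues are unlikely, \cite{APSSS}]\label{imp:minami}
Let $M\in\R^{n\times n}$ be a fixed symmetric matrix and let $G\sim\mathrm{GOE}(n)$.
The probability that $M+G/\sqrt n$ has at least two eigenvalues in a given interval of length $\delta$ is $\lesssim(n\delta)^2$.
\end{importedtheorem}

\subsection{Polynomials}

The $r$ \emph{Chebyshev nodes} of $[a,b]$ are the points $a+(b-a)\sin^2\frac{(2i-1)\pi}{4r}$ for $1\le i\le r$.
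The following classical bounds extend to vector-valued polynomials by applying linear functionals.

\begin{fact}[Polynomial inequalities, \cite{Rivlin}]\label{fact:poly}
Let $p$ have degree less than $r$, and let $\|p\|_J$ be its maximum modulus on an interval $J$.
\begin{enumerate}[label=(\alph*),nosep]
\item The Lagrange polynomials $l_i$ of the $r$ Chebyshev nodes of $J$ satisfy $\sum_i|l_i|\lesssim\log(2r)$ on $J$.
\item $\|p'\|_J\le2r^2\|p\|_J/|J|$.
\item If $J\subseteq[0,1]$, then $|p(\lambda)|\le(C/|J|)^r\|p\|_J$ for all complex $|\lambda|\le4$.
\end{enumerate}
\end{fact}

We will also divide by holomorphic functions that may have zeros.

\begin{lemma}[Division]\label{lem:division}
Let $F$ be a matrix polynomial, and let $\psi$ be holomorphic near the disk $|\lambda|\le4$ with $\psi(0)=1$.
If $|\psi|\le\Gamma$ and $\|\psi F\|_{\rm F}\le\Gamma'$ on this disk, then $\|F(\lambda)\|_{\rm F}\le\Gamma^2\Gamma'$ for $|\lambda|\le2$.
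\end{lemma}

\begin{proof}
On the circle $|\lambda|=4$ we have $\log\|F\|_{\rm F}\le\log(\Gamma'/\Gamma)+\log(\Gamma/|\psi|)$.
The last term is nonnegative, and its mean is at most $\log\Gamma$ by Jensen's formula.
Now use that $\log\|F\|_{\rm F}$ is subharmonic and that the Poisson kernel is at most $3$ at points with $|\lambda|\le2$.
\end{proof}

\section{The proof}

The argument has two parts: a direct-sum theorem for symmetric matrices, and a reduction that encodes its hard instance in the eigenvalues of a nonnormal matrix.
We describe the instance first.

Fix integers $N\ge2$, $t$, and $m$, and set $J=[0,10^{-3}]$ and $\gamma=30$.
Let $\nu_+,\nu_-$ be probability measures on $[0,1]$ that have the same first $t$ moments and are supported on a common set of at most $2t+4$ points.
Let $\cS$ consist of these points, the point $0$, and the $2Nt$ Chebyshev nodes of $J$.
Define
\[
\rho=\tfrac13\delta_0+\tfrac13\mathrm{Unif}(\cS),\qquad \mu_\pm=\rho+\tfrac13\nu_\pm .
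\]
Let $D_\pm$ be an $m\times m$ diagonal matrix with entries in $\cS$, in which the multiplicity of each $s\in\cS$ is within $1$ of $m\mu_\pm(s)$.

Let $H$ be a real symmetric matrix with $N\times N$ blocks of size $m\times m$, drawn as follows.
The diagonal blocks are $H_{jj}=U_j^\top D_{\sigma_j}U_j$, with uniform signs $\sigma_j$ and Haar orthogonal matrices $U_j$.
The blocks above the diagonal have $\mathcal N(0,\gamma^2/m)$ entries.
All of these choices are independent.

\begin{theorem}[Direct sum for hidden moments]\label{thm:sum}
There is a universal constant $C_0$ such that the following holds whenever $m\ge(Nt)^7$ and $t\ge C_0\log m$.
If an algorithm makes at most $Nt/(C_0\log m)$ matvecs with $H$ and then guesses $\sigma_1,\dots,\sigma_N$, its expected number of correct guesses is at most $0.6N$.
\end{theorem}

We postpone the proof to Section~\ref{sec:sum} and give the reduction now.

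\subsection{Proof of Theorem~\ref{thm:main}}

All $o(1)$ terms below tend to zero as $n\to\infty$, uniformly in $\kappa$ and $\eps$.
Set
\[
\alpha=\frac2{1+\kappa},\quad
t=\Big\lceil\frac{\log^2n}{\alpha}\Big\rceil,\quad
d=\Big\lfloor\frac1{\eps\log^9n}\Big\rfloor,\quad
N=d^2,\quad
\ell=\lceil\log n\rceil,\quad
m=\Big\lfloor\frac n{N\ell}\Big\rfloor,\quad
b=\frac1{d\log^2n}.
\]
Then $d\ge2$, $Nt\le\kappa/\eps^2$, and $m\ge n\eps^2$, so the conditions of Theorem~\ref{thm:sum} hold.

\paragraph{The two measures.}
Let $y_i$ be the $t+1$ Chebyshev nodes of $[\alpha^2,1]$, with Lagrange polynomials $l_i$.
The signed measure $\delta_{\alpha^2}-\sum_il_i(\alpha^2)\delta_{y_i}$ annihilates polynomials of degree at most $t$.
Its total variation is $\lesssim\log n$ by Fact~\ref{fact:poly}(a).
Normalize its positive and negative parts to probability measures $\tau_\pm$.
Let $\nu_\pm$ be the law of $(1-\xi\sqrt y)/2$, where $y\sim\tau_\pm$ and $\xi$ is an independent uniform sign.
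These measures have the required support size and share their first $t$ moments.

Every $s\in\cS$ satisfies $\alpha\le|1-2s|\le1$.
Call $s$ \emph{special} if $|1-2s|=\alpha$, and let $\pi_\pm$ be the $\mu_\pm$-mass of the special points.
Then
\begin{equation}\label{eq:special}
\pi_+-\pi_-\gtrsim\frac1{\log n},\qquad\text{and}\qquad
|1-2s|\ge\alpha\Big(1+\frac c{\log^4n}\Big)\ \text{ if $s\in\cS$ is not special.}
\end{equation}
The second bound uses $y_i-\alpha^2\gtrsim t^{-2}$ for the atoms of $\nu_\pm$, and $\alpha<0.996$ for the points of $J$.

\paragraph{The matrix.}
Draw $H$ as above and draw independent $G_1,\dots,G_N\sim\mathrm{GOE}(m)$.
Put
\[
B=I-2H+n^{-3}\,\mathrm{diag}(G_1,\dots,G_N).
\]
The last term serves only to separate repeated eigenvalues.
Let $z_1,\dots,z_N$ be the grid points $(u+\mathrm iv)/(4d)$ with $u,v\in\{1,\dots,d\}$.
On $(\C^{Nm})^\ell$, let $Z$ multiply the $j$th block of each of the $\ell$ components by $z_j$.
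Define
\[
A=Z+b\,\mathrm{Cyc}(B),\qquad
\mathrm{Cyc}(B):(u_1,\dots,u_\ell)\mapsto(u_2,\dots,u_\ell,Bu_1).
\]
We pad $A$ with zeros to reach dimension $n$.
Given the $G_j$, a matvec with $A$ or $A^*$ costs two real matvecs with $H$.

Let $M=\mathrm{Cyc}(\mathrm{diag}(B_{11},\dots,B_{NN}))$ and $A_0=Z+bM$.
We diagonalize $A_0$ and then compare it with $A$.

\paragraph{The uncoupled matrix.}
With probability $1-o(1)$, Imported Theorem~\ref{imp:norm} gives $\|n^{-3}G_j\|\le n^{-2}$ for all $j$.
On this event $\|M\|\le2$.
With probability $1-o(1)$, the eigenvalues of each $B_{jj}$ are also $n^{-8}$-separated.
Indeed, cover $[-2,2]$ by $O(n^8)$ overlapping intervals of length $2n^{-8}$.
Imported Theorem~\ref{imp:minami} bounds the total failure probability by $O(Nm\,n^{-2})$.

Each eigenvalue $\beta$ of $B_{jj}$ gives $\ell$ eigenvalues of $A_0$, namely
\begin{equation}\label{eq:eigs}
z_j+b\omega\qquad\text{with}\qquad\omega^\ell=\beta .
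\end{equation}
Their eigenvectors are $(1,\omega,\dots,\omega^{\ell-1})/\sqrt\ell$, tensored with a unit eigenvector of $B_{jj}$.
For fixed $\beta$, these form a row-scaled Fourier matrix with singular values $|\beta|^{a/\ell}$ for $0\le a<\ell$.
Different pairs $(j,\beta)$ occupy orthogonal subspaces.
So $A_0=V_0\Lambda V_0^{-1}$ with $\Lambda$ diagonal and $\|V_0\|\,\|V_0^{-1}\|\le(1+o(1))/\alpha$.
Since $|\omega|\gtrsim1$ and $|\omega^\ell-\omega'^\ell|\le2\ell|\omega-\omega'|$, the diagonal entries of $\Lambda$ are $n^{-9}$-separated.

\paragraph{The coupling is almost a similarity.}
For $r\ge0$, let $B^{(r)}$ have blocks $B_{ij}/(z_j-z_i)^r$ for $i\ne j$ and zero diagonal blocks.
Let $E_r$ be the map $(u_1,\dots,u_\ell)\mapsto(0,\dots,0,B^{(r)}u_1)$.
Then $A=A_0+bE_0$ and $E_{r+1}Z-ZE_{r+1}=E_r$.
For $r\ge1$ we have $\sum_{i\ne j}|z_j-z_i|^{-2r}\lesssim(4d)^{2r}\log n$.
Imported Theorem~\ref{imp:norm} therefore gives
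\begin{equation}\label{eq:Er}
\E\|E_0\|\lesssim d\log n,\qquad \E\|E_r\|\lesssim(4d)^r\log n\quad(r\ge1).
\end{equation}
Write $\ad(Y)=MY-YM$ and define
\[
\Theta=\sum_{r\ge0}b^{r+1}\ad^r(E_{r+1}).
\]
The $r$th term has norm at most $4^rb^{r+1}\|E_{r+1}\|$.
By \eqref{eq:Er}, this bound has expectation $\lesssim(16/\log^2n)^{r+1}\log n$, so the series converges.
Because $Z$ commutes with $M$, we have $\Theta Z-Z\Theta=bE_0+b\ad(\Theta)$.
This says that $\Theta A_0-A_0\Theta=bE_0$, and so
\begin{equation}\label{eq:similar}
A(I+\Theta)=(I+\Theta)A_0+bE_0\Theta .
\end{equation}
The map $E_r$ writes to component $\ell$, each factor of $M$ moves this down by one component, and $E_0$ reads component $1$.
Hence $E_0M^aE_r=0$ for $a<\ell-1$, and only the terms with $r\ge\ell-1$ contribute to $E_0\Theta$.
By Markov's inequality, with probability $1-o(1)$,
\[
\|bE_0\|=o(1),\qquad\|\Theta\|=o(1),\qquad\|bE_0\Theta\|\le n^{-100}.
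\]
In particular, $\|A\|\le\sqrt2/4+o(1)\le1$.

By \eqref{eq:similar}, the matrix $(I+\Theta)V_0$ conjugates $A$ to within $n^{-98}$ of $\Lambda$.
This error is far smaller than the gaps of $\Lambda$.
By Gershgorin's theorem, the conjugated matrix has simple eigenvalues within $n^{-97}$ of those in \eqref{eq:eigs}.
Its unit eigenvectors can be chosen within $n^{-80}$ of the coordinate vectors.
Thus $\kappa_V(A)\le(1+o(1))(1+\kappa)/2\le\kappa$, and $A$ is a valid input with probability $1-o(1)$.

\paragraph{Reading off the signs.}
Let $r_0=b\alpha^{1/\ell}\ge b/e$.
By \eqref{eq:special}, there is a $\theta=cb/\log^5n$ such that $b|1-2s|^{1/\ell}\ge r_0+2\theta$ for every $s\in\cS$ that is not special.
Define
\[
f_j(z)=\big(\theta-\big||z-z_j|-r_0\big|\big)_+ .
\]
These functions are $1$-Lipschitz and have disjoint supports, so every signed sum $\sum_j\pm f_j$ is $1$-Lipschitz.
If the algorithm succeeds, then
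\[
\sum_j\Big|\int f_j\,d\widehat\mu-\int f_j\,d\mu_A\Big|\le\eps .
\]
On the other hand, \eqref{eq:eigs} gives $\int f_j\,d\mu_A=\frac{\ell m\theta}{n}\big(\pi_{\sigma_j}+o(1/\log n)\big)$.
We guess the sign $\sigma$ for which $\frac{\ell m\theta}n\pi_\sigma$ is closer to $\int f_j\,d\widehat\mu$.
By \eqref{eq:special}, each wrong guess contributes $\gtrsim\theta/(N\log n)$ to the sum above.
So the number of wrong guesses is $\lesssim N\eps d\log^8n\le N/\log n$.

The expected number of correct guesses is thus at least $(2/3-o(1))N$.
Theorem~\ref{thm:sum} then forces
\[
2q>\frac{Nt}{C_0\log m}\gtrsim\frac{\kappa}{\eps^2\log^{17}n}.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:sum}}\label{sec:sum}

We may assume that the algorithm is deterministic and makes $q\le Nt/(C_0\log m)$ real orthonormal queries.
Let $k=\lfloor t/(C_1\log m)\rfloor$, where $C_1$ is a large constant and $C_0\ge400C_1$.
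Then $k\ge1$ and $2q/k\le0.01N$.

The \emph{load} of block $j$ is the sum of the squared norms of the $j$th blocks of all queries.
The loads add up to $q$, so at most $0.01N$ blocks have load above $k/2$.
It therefore suffices to prove that, for each $j$,
\begin{equation}\label{eq:oneblock}
\Pr[\text{$\sigma_j$ is guessed correctly and block $j$ has load at most $k/2$}]\le0.52 .
\end{equation}

Fix $j$ and condition on the entries of $H$ outside block row and block column $j$.
Write $H_{jj}=U^\top DU$, and write the rest of block row $j$ as $U^\top\Xi$.
Then $\Xi$ has iid $\mathcal N(0,\gamma^2/m)$ entries and is independent of $U$ and $D$.
Split the $i$th query as $(x_i,y_i)$, where $x_i$ is its $j$th block.
The answer is determined by
\[
U^\top(DUx_i+\Xi y_i)\qquad\text{and}\qquad\Xi^\top Ux_i .
\]

\paragraph{A simulator.}
Let $G\in\R^{m\times2q}$ have iid $\mathcal N(0,1/m)$ entries.
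For a polynomial $p(\lambda)=\sum_r\lambda^ra_r$ with coefficients $a_r\in\R^{2q}$, put $\ev p=\sum_rD^rGa_r\in\R^m$.
Then $D\ev p=\ev{\lambda p}$ and
\begin{equation}\label{eq:gram}
\langle\ev p,\ev{\tilde p}\rangle=\sum_{s\in\cS}p(s)^\top W_s\,\tilde p(s),
\end{equation}
where $W_s=G_s^\top G_s$ and $G_s$ consists of the rows of $G$ on which $D$ equals $s$.

The simulator reveals $U$ and $\Xi$ only as needed, and it stores vectors $\ev p$ through their polynomials $p$.
Let $\cU$ be the subspace on which $U$ has been revealed.
The simulator also builds a linear isometry $\iota$ from $\spn(y_1,\dots,y_i)$ into $\spn(e_{q+1},\dots,e_{q+i})$.
It handles query $i$ in four steps.

\begin{enumerate}[label=(\alph*)]
\item Halt if $|x_1|^2+\dots+|x_i|^2>k/2$.

\item If $x_i\notin\cU$, let $U$ map the normalized component of $x_i$ orthogonal to $\cU$ to the normalized component of $\ev{e_i}$ orthogonal to $U\cU$.
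Now $Ux_i=\ev{p_i}$ for a known polynomial $p_i$.
With $\|p\|_\rho^2=\int|p|^2\,d\rho$, halt unless
\begin{equation}\label{eq:test}
\Big\|\sum_{l\le i}c_lp_l\Big\|_\rho\le2\,\Big|\sum_{l\le i}c_lx_l\Big|\qquad\text{for all }c\in\R^i .
\end{equation}

\item If $y_i\notin\spn(y_1,\dots,y_{i-1})$, let $y$ be its normalized component orthogonal to that span.
Set $\iota y=e_{q+i}$ and
\[
\Xi y=\Pi\,\Xi y+\gamma(I-\Pi)\ev{e_{q+i}},
\]
where $\Pi$ projects onto $\spn(Ux_1,\dots,Ux_{i-1})$.
The first term is known from earlier answers.
In either case, $DUx_i+\Xi y_i=\ev{w_i+p}$ for a known $p\in\spn(p_1,\dots,p_{i-1})$, where
\[
w_i(\lambda)=\lambda p_i(\lambda)+\gamma\,\iota y_i .
\]

\item Reveal $\Xi^\top$ on the component of $Ux_i$ orthogonal to $Ux_1,\dots,Ux_{i-1}$.
The part of the result in $\spn(y_1,\dots,y_i)$ is determined by (c), and the rest is Gaussian and drawn from private coins.
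If $DUx_i+\Xi y_i\notin U\cU$, let $U^\top$ map its normalized component orthogonal to $U\cU$ to a uniformly random unit vector in $\cU^\perp$.
Answer the query.
\end{enumerate}

Each extension uses private coins or a column of $G$ that has not been used before.
By the rotation invariance of Haar and Gaussian matrices, each has the correct conditional law.
So the simulated interaction is exact until it halts.
If it never halts, the simulator outputs the algorithm's guess for $\sigma_j$.

Let $\cP_i=\spn(e_1,\dots,e_q,w_1,\dots,w_i)$, a space of polynomials of degree at most $i$.
By induction, $p_i\in\cP_{i-1}$, and after query $i$ the polynomials that represent $U\cU$ lie in $\cP_i$.
Also $\iota y_i\in\cP_i+\lambda\cP_i$.
The simulator accesses $D$ and $G$ only through inner products \eqref{eq:gram}.
These are linear functionals
\[
f_F(W)=\sum_{s\in\cS}\tr(F(s)W_s),
\]
where $F$ is a symmetric element of
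\[
\mathcal F_i=\spn\{p\,\tilde p^\top,\ \lambda\,p\,\tilde p^\top:\ p,\tilde p\in\cP_i\}.
\]
Step (b) uses only $\mathcal F_{i-1}$, and steps (c) and (d) use $\mathcal F_i$.
We can run the same formulas on any symmetric matrices in place of the $W_s$, halting if a normalization is impossible.

\paragraph{From Wishart to GOE.}
Suppose that $\sigma_j=\sigma$, and let $m_s\gtrsim m/(Nt)$ be the multiplicity of $s$ in $D$.
The matrices $mW_s\sim\mathrm{Wishart}(2q,m_s)$ are independent.
Compare them with the independent matrices
\[
\widehat W_s^\sigma=\mu_\sigma(s)I+\sqrt{\mu_\sigma(s)/m}\;\widehat G_s,\qquad\widehat G_s\sim\mathrm{GOE}(2q).
\]
We apply Imported Theorem~\ref{imp:meyer} and then change $m_s$ to $m\mu_\sigma(s)$ in the Gaussian law.
The second step costs $O(q^2/m_s)$ in KL divergence.
Since $|\cS|\lesssim Nt$,
\begin{equation}\label{eq:tv}
\TV(W,\widehat W^\sigma)\lesssim\sum_{s\in\cS}\sqrt{q^3/m_s}\lesssim\sqrt{(Nt)^6/m}\le C_0^{-1/2}.
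\end{equation}
By \eqref{eq:tv} and Imported Theorem~\ref{imp:norm}, with probability at least $0.99$ we have $W_s\succeq\frac12\mu_\sigma(s)I$ for all $s$.
On this event $\|p\|_\rho^2\le2|\ev p|^2$ for all $p$, so the test \eqref{eq:test} never fails.

\paragraph{The functionals have low effective degree.}
The polynomials $F$ may have degree about $2q$, which can be much larger than $t$.
The next lemma, proved in Section~\ref{sec:growth}, shows that they grow like polynomials of degree $O(k\log m)$.
We write $\|F\|_\rho^2=\int\|F\|_{\rm F}^2\,d\rho$.

\begin{lemma}[Growth bound]\label{lem:growth}
On any run, if $i=0$ or query $i$ passes the tests in (a) and (b), then every $F\in\mathcal F_i$ satisfies
\[
\max_{|\lambda|\le2}\|F(\lambda)\|_{\rm F}\le m^{Ck}\|F\|_\rho .
\]
\end{lemma}

The spaces $\mathcal F_i$ are nested, so the lemma covers the span of all functionals used in a run.
For symmetric $F$,
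\[
\E f_F(\widehat W^\sigma)=\int\tr F\,d\mu_\sigma,\qquad
\Var f_F(\widehat W^\sigma)=\frac2m\int\tr(F^2)\,d\mu_\sigma\ge\frac2m\|F\|_\rho^2 .
\]
A polynomial $g$ bounded by $\Gamma$ on $|\lambda|\le2$ is within $2^{-t}\Gamma$ of its degree-$t$ Taylor polynomial on $[0,1]$.
Since $\mu_+$ and $\mu_-$ share $t$ moments, it follows that $|\int g\,d(\mu_+-\mu_-)|\le2^{1-t}\Gamma$.
Apply this to $g=\tr F$ and $g=\tr(F^2)$.
The hypothesis of Lemma~\ref{lem:adaptive} then holds with $\delta=m^{Ck}2^{-t}$, which is at most $m^{-2}$ when $C_1$ is large.
The dimension is at most $|\cS|(2q)^2\le m$.
So the simulator's outputs on $\widehat W^+$ and $\widehat W^-$ are at total variation distance $O(1/m)$.

By \eqref{eq:tv}, its outputs on the true $W$ under $\sigma_j=+$ and $\sigma_j=-$ are at distance at most $0.02$.
It therefore outputs the correct sign with probability at most $0.51$.
Adding $0.01$ for a failure of \eqref{eq:test} proves \eqref{eq:oneblock}.\qed

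\subsection{Proof of Lemma~\ref{lem:growth}}\label{sec:growth}

The idea is that noise dominates the answers in all but $k$ directions.
Let $Tp=(p-p(0))/\lambda$.
We show that $T$ acts as a small matrix outside of $k$ rows and columns, and then eliminate those rows and columns by Cramer's rule.

We first record three bounds for polynomials $p$ of degree less than $2Nt$:
\begin{equation}\label{eq:crude}
|p(0)|\le\sqrt3\,\|p\|_\rho,\qquad
\max_{J\cup\cS}|p|\le m^C\|p\|_\rho,\qquad
\|Tp\|_\rho\le m^C\|p\|_\rho .
\end{equation}
The first uses the atom of $\rho$ at $0$.
The second uses the uniform part of $\rho$ and Fact~\ref{fact:poly}(a).
The third follows from the second, by Fact~\ref{fact:poly}(b) on $J$ and by direct division outside $J$.

\paragraph{Splitting the queries.}
Let $X=[x_1\cdots x_i]$ and $Y=[y_1\cdots y_i]$, so that $X^\top X+Y^\top Y=I$ and $\|X\|_{\rm F}^2\le k/2$.
Let $\cC_1$ be the span of the eigenvectors of $X^\top X$ with eigenvalue above $1/2$, and let $\cC_0=\cC_1^\perp$.
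Then $\dim\cC_1\le k$ and $Y\cC_0\perp Y\cC_1$, and $Y$ is injective on $\cC_0$.
For $c\in\R^i$, put $p_c=\sum_lc_lp_l$ and $w_c=\sum_lc_lw_l$, so that $Tw_c=p_c$ and $w_c(0)=\gamma\,\iota Yc$.
By \eqref{eq:test},
\begin{equation}\label{eq:noisy}
\|Tw_c\|_\rho\le2|Xc|\le2|Yc|=\frac2\gamma|w_c(0)|\qquad\text{for }c\in\cC_0 .
\end{equation}

Define a $2q\times2q$ matrix polynomial $L$ by setting $Lw_c(0)=w_c$ for $c\in\cC_0$, and $La=a$ for $a\perp\iota Y\cC_0$.
Then $L(0)=I$, and \eqref{eq:noisy} gives $\|T(La)\|_\rho\le(2/\gamma)|a|$ for every $a$.
In particular, $\|La\|_\rho\le2|a|$.
Let the columns of $R$ be a $\rho$-orthonormal basis of $\{\lambda p_c:c\in\cC_1\}$.
There are at most $k$ columns, and $R(0)=0$.

Let $\cV$ be the real span of the columns of $L$ and $R$.
It contains $e_1,\dots,e_q$ and every $w_c$ with $c\in\cC_0$.
It also contains $w_c$ for $c\in\cC_1$, because then $w_c(0)\perp\iota Y\cC_0$.
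So $\cP_i\subseteq\cV$, and $T\cV\subseteq\spn(p_1,\dots,p_i)\subseteq\cV$.
Hence there are constant matrices $T_{11},T_{12},T_{21},T_{22}$ with
\begin{equation}\label{eq:system}
L=I+\lambda(LT_{11}+RT_{21}),\qquad R=\lambda(LT_{12}+RT_{22}).
\end{equation}
If $v=La+Ra'$, then $a=v(0)$, and so $|a|,|a'|\lesssim\|v\|_\rho$.
Together with \eqref{eq:crude}, this shows that all four matrices have norm at most $m^C$.
Moreover, $T_{11}a$ is the value of $T(La)$ at $0$, so
\[
\|T_{11}\|\le2\sqrt3/\gamma\le1/8 .
\]
In the rest of the proof, \emph{bounded} means bounded by $m^{Ck}$ on the disk $|\lambda|\le4$.
Empty determinants equal $1$.

\paragraph{Bounding $L$.}
On this disk, $E=(I-\lambda T_{11})^{-1}$ has norm at most $2$.
Solving \eqref{eq:system} gives
\[
L=(I+\lambda RT_{21})E,\qquad R\Sigma=\lambda ET_{12},\qquad\text{where }\ \Sigma=I-\lambda T_{22}-\lambda^2T_{21}ET_{12}.
\]
The matrix $\Sigma$ has size at most $k$ and norm at most $m^C$.
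So $\varphi=\det\Sigma$ and $\varphi R=\lambda ET_{12}\adj\Sigma$ are bounded.
It follows that $\varphi L$ is bounded.

\paragraph{Bounding $L^{-1}$.}
Define
\[
\chi=\det(I-\lambda T_{22}),\qquad
Q=\lambda T_{12}\adj(I-\lambda T_{22}),\qquad
K=\chi\,(I-\lambda T_{11})-\lambda QT_{21}.
\]
These are bounded polynomials, and $\chi$ and $Q$ have degree at most $k$.
By \eqref{eq:system}, we have $\chi R=LQ$ and $LK=\chi I$.
Since $L$ is square and $\chi\not\equiv0$, we also have $KL=\chi I$ and $KR=Q$.

\paragraph{Bounding $F$.}
Any $F\in\mathcal F_i$ can be written as $F=[L\ \ R]\,\Omega\,[L\ \ R]^\top$ for a matrix polynomial $\Omega$ of degree at most $1$.
Therefore
\[
\widetilde F=KFK^\top=[\chi I\ \ Q]\,\Omega\,[\chi I\ \ Q]^\top
\]
has degree at most $2k+1$.
Normalize $\|F\|_\rho=1$.
Since $\deg F\le2q+1<2Nt$, the second bound in \eqref{eq:crude} gives $\|\widetilde F\|_{\rm F}\le m^{Ck}$ on $J$.
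By Fact~\ref{fact:poly}(c), $\widetilde F$ is bounded on the whole disk.
Then so is
\[
(\varphi\chi)^2F=(\varphi L)\,\widetilde F\,(\varphi L)^\top .
\]
The function $\psi=(\varphi\chi)^2$ is bounded and has $\psi(0)=1$, so Lemma~\ref{lem:division} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $h=c\eps$ for a small constant $c$, and let $\eta=h/(\kappa\sqrt{\log(1/h)})$.
We estimate the logarithmic potential of $\mu_A$ on a grid and apply a discrete Laplacian.
Define
\[
u(z)=\int\log|z-w|\,d\mu_A(w),\qquad
u_\eta(z)=\frac1{2n}\tr\log\big((A-zI)^*(A-zI)+\eta^2I\big).
\]

\paragraph{Estimating the potential.}
In sorted order, the singular values of $A-zI$ are at least $1/\kappa$ times the moduli of its eigenvalues, and the two lists have the same product.
Hence
\[
0\le u_\eta(z)-u(z)\le\frac12\int\log\Big(1+\frac{\kappa^2\eta^2}{|z-w|^2}\Big)\,d\mu_A(w).
\]
The integral of the right side over $|z|\le3$ is $\lesssim(\kappa\eta)^2\log\frac1{\kappa\eta}\lesssim h^2$.

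For $|z|\le3$, the matrix inside the logarithm has spectrum in $[\eta^2,17]$.
The logarithm is analytic and $O(\log\frac1\eta)$ inside the Bernstein ellipse of this interval through $\eta^2/2$.
So a polynomial of degree $O(\eta^{-1}\log\frac1\eta)$ approximates it to error $h^2$ on the interval \cite[Ch.~8]{Trefethen}.
We apply this polynomial to Gaussian vectors and average the quadratic forms.
One vector gives standard deviation $O(\log(1/\eta)/\sqrt n)$.
Since $n\ge(\kappa/\eps)^5$, a constant number of vectors gives an estimate $\widehat u(z)$ with $\E|\widehat u(z)-u_\eta(z)|\lesssim h^2$.
Thus
\begin{equation}\label{eq:L1}
\int_{|z|\le3}\E|\widehat u(z)-u(z)|\,d^2z\lesssim h^2 .
\end{equation}

\paragraph{Recovering the measure.}
Take a square grid of spacing $h$ with a uniformly random shift, and compute $\widehat u$ at its $O(h^{-2})$ points in $|z|\le3$.
This takes $O(\kappa\eps^{-3}\log^{3/2}(\kappa/\eps))$ matvecs.
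Sums over $z$ below run over the grid.
Let $\Delta f(z)$ be the sum of $f$ over the four neighbors of $z$, minus $4f(z)$.
Let $\mathcal L$ be the class of $1$-Lipschitz functions that vanish for $|z|\ge2$, and put
\[
\widehat I(f)=\frac1{2\pi}\sum_z\widehat u(z)\,\Delta f(z)\qquad(f\in\mathcal L).
\]
For $w$ off the grid, define
\[
g_w(z)=\frac1{2\pi}\Delta\log|z-w|=\frac1{2\pi}\log\Big|1-\frac{h^4}{(z-w)^4}\Big| .
\]
We have $\sum_zg_w(z)=1$, because the sum over a large square telescopes to a Riemann sum for the flux of $\frac1{2\pi}\nabla\log|z-w|$.
Averaging over the shift gives
\[
\E\sum_z|z-w|\,|g_w(z)|=\frac h{2\pi}\int_{\C}|\zeta|\,\big|\log|1-\zeta^{-4}|\big|\,d^2\zeta\lesssim h .
\]
For $f\in\mathcal L$, summation by parts and the bound $|\Delta f|\le4h$ give
\[
\Big|\widehat I(f)-\int f\,d\mu_A\Big|
\le\int\sum_z|z-w|\,|g_w(z)|\,d\mu_A(w)+h\sum_{|z|\le3}|\widehat u(z)-u(z)| .
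\]
The right side does not depend on $f$, and by \eqref{eq:L1} its expectation is $O(h)$.

Output a probability measure $\widehat\mu$ on the closed unit disk that minimizes $\sup_{f\in\mathcal L}|\widehat I(f)-\int f\,d\widehat\mu|$.
Every $1$-Lipschitz function on the unit disk with $f(0)=0$ extends to a member of $\mathcal L$.
The triangle inequality therefore gives $\E W_1(\widehat\mu,\mu_A)\lesssim h$.
For small enough $c$, Markov's inequality gives $W_1(\widehat\mu,\mu_A)\le\eps$ with probability at least $2/3$.\qed

\end{document}
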